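# The Exact Bias of Statistically Equivalent Blocks in Gaussian Mutual Information Estimation: Lower Bounds and Optimal Box Partitions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Silva and Narayanan proved that histogram estimates of mutual information built on Gessaman's partition or on a cyclic median tree are strongly consistent. They asked whether tuning the cell size gives a nearly optimal rate. We determine the leading error of both estimates for dependent, nondegenerate Gaussian laws in any fixed dimension $d$. With $n$ observations and $m\to\infty$ cells, $m=o(n/\log n)$, the error is $m/(2n)$ minus an explicit multiple of $m^{-1/d}$. (For some covariances, Gessaman's partition loses still more.) Along a sequence of sample sizes, even an oracle that knows the law and the sample cannot select a cell size that brings the error of the tree below order $n^{-1/(d+1)}$. When every coordinate is relevant to the dependence, the least information lost by $m$ boxes of nearly equal probability has order $m^{-2/d}$ for $d\ge3$ and $(\log m)^2/m$ for $d=2$. A median tree that always cuts a longest side attains these orders, and it estimates Gaussian mutual information at rate $n^{-2/(d+2)}$ up to logarithms.**

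***Index Terms*— Mutual information, data-dependent partitions, statistically equivalent blocks, tree-structured vector quantization, rates of convergence, lower bounds.**

## I. Introduction

A histogram estimate of mutual information (MI) makes two errors. Quantization discards information, which gives an approximation error. Replacing cell probabilities by frequencies gives an estimation error. Statistically equivalent blocks [2], [3] control the second error by putting the same number of observations in every cell.

Darbellay and Vajda [4] brought adaptive non-product partitions to MI estimation. Building on Lugosi and Nobel [5], Silva and Narayanan [1] proved density-free strong consistency for Gessaman's partition and for a median tree that cuts the coordinates cyclically. Their cells contain on the order of $n^{(1+\tau)/2}$ observations, with $\tau\in(1/3,1)$, and their experiments use Gaussian data. In [1, Sec. VII] they ask whether the cell size can be chosen to give a nearly optimal rate, taking an oracle choice as the benchmark. They later balanced the two errors by pruning the tree [6]. The rate that such a balance delivers depends on the size of the approximation error, which to our knowledge has not been determined for these schemes, even for a bivariate Gaussian.

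More is known for other constructions. On $m$ fixed cells, the estimation bias $m/(2n)$ goes back to Miller [7]. Bias corrections for divergence estimates on equal-count cells appear in [8]. For fine regular quantizers, the approximation error is quadratic in the cell width, hence of order $m^{-2/d}$ [9], [10]. On the line, equal-probability quantizers of a Gaussian are known to converge more slowly in mean square than optimal ones, because of the tails [11]. A related tail effect drives our results. For nearest-neighbor estimates, see [12], [13].

### A. Contribution and Organization

We work with dependent, nondegenerate Gaussian laws in fixed dimension.

1. We find the approximation error of both schemes of [1]. Its order is $m^{-1/d}$, with an explicit constant, except for certain covariances at which Gessaman's partition does worse.
2. We expand the error of the estimate itself for $m\to\infty$, $m=o(n/\log n)$. This gives a lower bound of order $n^{-1/(d+1)}$ for choosing the cell size. For the tree it holds, along a sequence of sample sizes, against an oracle.
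3. When every coordinate is relevant, we determine the optimal order of the approximation error over all box partitions, with and without a minimum cell probability. Changing only the choice of the coordinate to cut makes the median tree optimal in order among equal-probability box partitions.

Section II collects the tools, and Section III defines the schemes. Section IV states the exact error, and Section V derives the limits of tuning and the optimal partitions. Section VI discusses the scope. The longer proofs are in the appendices.

## II. Preliminaries

### A. The Model

Throughout, $Z=(X,Y)\in\mathbb R^p\times\mathbb R^q$ has law $P=N(0,\Sigma)$ and density $f$, with $\Sigma$ nonsingular and $I=I(X;Y)>0$. Its coordinates are $Z_1,\dots,Z_d$, where $d=p+q$. Let $Q=P_X\times P_Y$, let $\Lambda$ and $\Gamma$ be the inverse covariance matrices of $P$ and $Q$, and put $G=\Lambda-\Gamma$. With natural logarithms,

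$$\ell(z)=\log\frac{dP}{dQ}(z)=I-\tfrac12z^{T}Gz .$$

The positive constants $c,C$ do not depend on $n$, $m$ or the partition, and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

A *box* $B=B_X\times B_Y$ is a product of $d$ possibly unbounded intervals, called its *sides*. We write $P_B$, $E_B$ and $\mu_B$ for the law, expectation and mean of $Z$ given $Z\in B$.

### B. The Approximation Error

For a finite box partition $\pi$, let $\ell_\pi$ equal $\ell_B=\log(P(B)/Q(B))$ on each cell $B$. The approximation error is

$$L(\pi)=I-\sum_{B\in\pi}P(B)\ell_B=\sum_{B\in\pi}P(B)D_B=\int\psi(\ell_\pi-\ell)\,dP, \tag{1}$$

where $\psi(u)=e^u-1-u\ge\frac13\min(u^2,1)$ and

$$D_B=E_B\ell-\ell_B=\log E_Be^{-(\ell-E_B\ell)} .$$

Let $\omega_B$ be the oscillation of $\ell$ on $B$. Since $P(B)^2\le Q(B)\le1$, we have $|\ell_B|\le\log(1/P(B))$. Hoeffding's lemma, and Jensen's inequality applied to $e^{c|Z|^2}$, then give

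$$D_B\le\frac{\omega_B^2}{8},\qquad E_B|Z|^2\le C\log\frac e{P(B)},\qquad D_B\le C\log\frac e{P(B)}. \tag{2}$$

### C. A Relative Vapnik–Chervonenkis Inequality

Let $P_n$ be the empirical measure of $n$ i.i.d. observations, and put $\eta=(\log n)/n$. For a probability measure $\nu$, define

$$\Delta(\nu)=\sup_{S}\frac{|\nu(S)-P(S)|}{\sqrt{\eta P(S)}+\eta},$$

where $S$ ranges over the sets $B\cap\ell^{-1}(J)$ with $B$ a box and $J$ an interval.

**LEMMA 1:** $\mathbb P(\Delta(P_n)>C)\le n^{-2}$ and $\mathbb E\Delta(P_n)\le C$.

*Proof:* For a class with shatter coefficients $\mathcal S_n$, put $u=4n^{-1}\log(4\mathcal S_{2n}/\delta)$. Each of the bounds $P-P_n\le\sqrt{uP}$ and $P_n-P\le\sqrt{uP_n}$ holds on the whole class with probability at least $1-\delta$ [14, Thm. 5.1]. Here $\mathcal S_n\le(n+1)^{2d+2}$. Take $\delta=n^{-2}/2$, and use $\Delta\le1/\eta$ for the expectation. □

### D. Gaussian Laws Restricted to Boxes

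**LEMMA 2:** Let $A$ be a box of positive volume.

(a) $\mathrm{Cov}_A(Z)\preceq\Sigma$, and $P_A(|Z-\mu_A|>x)\le Ce^{-cx}$.

(b) Under $P_A$, the density of $Z_j$ on the $j$th side is proportional to $e^{-V}$, where $V$ is convex, $E_AV'(Z_j)=(\Lambda\mu_A)_j$, and

$$|V'(x)-(\Lambda\mu_A)_j|\le C(1+|x-\mu_{A,j}|).$$

(c) Let $M\ge1$, and let $J$ be an interval within distance $M$ of $0$. Write $z'$ for the coordinates other than $j$. On $\{|z'|\le M\}$, the functions $\log\int_Jf\,dz_j$ and $E[\ell\mid Z_j\in J,Z'=z']$ are $CM$-Lipschitz. The first assertion also holds for the density of $Q$ and for marginals of $f$.

*Proof:* The covariance bound is the Brascamp–Lieb inequality [15]. A log-concave variable deviates from its mean by more than $x$ standard deviations with probability at most $e^{1-x}$ [16]. This proves (a).

In (b), $V$ is convex because marginals of log-concave densities are log-concave [15]. The derivative $V'(x)$ is the conditional mean of $(\Lambda Z)_j$ given $Z_j=x$, and $V''$ is $\Lambda_{jj}$ minus the conditional variance. Hence $0\le V''\le\Lambda_{jj}$, and (b) follows from (a).

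In (c), given $z'$, the variable $Z_j$ is a truncated normal with mode $O(M)$. It has mean $O(M)$ and bounded central moments. The two gradients are $-E(\Lambda Z)'$ and $E\nabla'\ell-\mathrm{Cov}(\ell,(\Lambda Z)')$ under this conditional law, and both are $O(M)$. □

## III. The Estimate and the Partition Schemes

For a data-dependent box partition $\pi_n$, the estimate of [1] is

$$\hat I_n=\sum_{B\in\pi_n}P_n(B)\log\frac{P_n(B)}{P_n^X(B_X)\,P_n^Y(B_Y)},$$

where $P_n^X,P_n^Y$ are the empirical marginals. By the log-sum inequality, it is nondecreasing under refinement. We take a deterministic number $m=m_n$ of cells with

$$m\to\infty,\qquad\epsilon:=\sqrt{m\eta}\to0, \tag{3}$$

and put $T=m^{1/d}$. Cuts are made at observations, and the observation at a cut goes to the lower child.

*Gessaman's partition* has depth $d$. Each node of depth $j-1$ is cut along coordinate $j$ into $T$ children, whose prescribed counts differ by at most one. We set $T_j=T$. In [1] the whole remainder goes to the last child. Our proofs also cover that convention when $T^{d+1}=o(n)$, which includes the range considered there.

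A *median tree* of height $H$ has $m=2^H$ cells and cuts each node at the sample median of one coordinate. The *cyclic tree* uses the coordinates in cyclic order. We set $T_j=2^{H_j}\asymp T$, where $H_j$ is the number of levels that cut coordinate $j$. In [1], a node is cut as long as both children keep at least $k$ observations. That tree lies between the complete trees of heights $H$ and $H+1$, where $H=\lfloor\log_2(n/k)\rfloor$.

By Lemma 1 and the Borel–Cantelli lemma, almost surely for large $n$, all nodes $A$ of depth $l$ satisfy

$$P(A)=(1+o(1))T^{-l}\ \ \text{(Gessaman)},\qquad|2^lP(A)-1|\le C\epsilon2^{(l-H)/2}\ \ \text{(median trees)}. \tag{4}$$

In particular, every cell has probability $(1+o(1))/m$, uniformly.

## IV. The Exact Error

### A. The Approximation Error

For real $\theta$, define

$$\kappa(\theta)=\sum_{s=0}^\infty\kappa_s(\theta),\qquad\kappa_s(\theta)=\log\int_s^{s+1}u^{-\theta}du+\theta\int_s^{s+1}\log u\,du .$$

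The term $\kappa_s(\theta)$ is the divergence of the uniform law on $[s,s+1]$ from the law with density proportional to $u^{-\theta}$. Thus $\kappa(\theta)>0$ for $\theta\ne0$, and $\kappa(\theta)<\infty$ exactly when $\theta<1$.

Each scheme has directions $v_j$ and scales $\sigma_j$. Let $\Sigma=\Xi\Xi^T$ be the Cholesky factorization, with $\Xi$ lower triangular.

- For the cyclic tree, $v_j=e_j$ and $\sigma_j^2=1/\Lambda_{jj}$.
- For Gessaman's partition, $v_j=\Xi e_j/\Xi_{jj}$ and $\sigma_j=\Xi_{jj}$. Here $v_j$ is the coefficient of $Z_j$ in $E[Z\mid Z_1,\dots,Z_j]$.

In both cases $(\Lambda v_j)_j=\sigma_j^{-2}$. Put $\theta_j=\sigma_j^2(Gv_j)_j$. For the tree, $\theta_j=1-\Gamma_{jj}/\Lambda_{jj}\in[0,1)$.

Some $\theta_j$ is positive. Indeed, the $Y$-block of $G$ is $\Sigma_{Y|X}^{-1}-\Sigma_Y^{-1}$, which is positive semidefinite and nonzero. If $j$ is the last index with $G_{jj}>0$, then $G_{ji}=0$ for $i>j$, so $\theta_j=\sigma_j^2G_{jj}$.

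**THEOREM 1:** Let $P$ be as in Section II-A, and let $\pi_n$ be Gessaman's partition or the cyclic tree, under (3). If every $\theta_j<1$, as always holds for the tree, then almost surely

$$L(\pi_n)=(2+o(1))\sum_{j=1}^d\frac{\kappa(\theta_j)}{T_j}\asymp m^{-1/d}. \tag{5}$$

Otherwise, almost surely $m^{1/d}L(\pi_n)\to\infty$ and $L(\pi_n)=O(m^{-1/d}\log m)$. (See Appendix I.)

The error comes from the outermost layers of cells. The layer at distance $s$ from either end of coordinate $j$ has probability $1/T_j$, and a typical cell in it has $D_B\to\kappa_s(\theta_j)$.

*Remark 1:* The experiments of [1] use independent pairs $(X_i,Y_i)$ with a common correlation $\rho$. For $\rho\neq0$, (5) gives $d\,\kappa(\rho^2)m^{-1/d}$ for Gessaman's partition. It gives exactly twice this for a cyclic tree whose height is a multiple of $d$.

*Remark 2:* The second case occurs. If $X,N_1,N_2$ are independent standard normals and $Y=(4X+N_1,\,X+N_1+N_2)$, then $\theta_2>1$ for Gessaman's partition.

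### B. The Error of the Estimate

**THEOREM 2:** For $P$ as in Section II-A and either scheme, under (3),

$$\hat I_n-I=\frac m{2n}-L(\pi_n)+o_{\mathbb P}\Big(\frac mn+m^{-1/d}\Big).$$

(See Appendix II.)

Both schemes depend only on ranks. Theorems 1 and 2 therefore extend to continuous, strictly increasing transformations of the coordinates.

## V. Applications

### A. The Limits of Choosing the Cell Size

**COROLLARY 1:** Let $P$ be as in Section II-A, and let the cell size be of order $n^{(1+\tau)/2}$ with $\tau\in(1/3,1)$. For either estimate of [1], with probability tending to one,

$$I-\hat I_n\ge c\,n^{-(1-\tau)/(2d)}.$$

This order is exact if every $\theta_j<1$.

*Proof:* Here $m\asymp n^{(1-\tau)/2}$, so $T^{d+1}=o(n)$ and $m/n=o(m^{-1/d})$. Apply Theorems 1 and 2. For the tree, apply them at heights $H$ and $H+1$ and use monotonicity. □

Every design value in [1] thus converges more slowly than $n^{-1/(3d)}$. Smaller cells help only up to the following limit.

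**THEOREM 3:** Consider laws as in Section II-A.

(a) Let $\hat I_n^{(k)}$ be the cyclic-tree estimate of [1] with minimum cell count $k$. For each law there are $c>0$ and a sequence of sample sizes along which

$$\mathbb P\Big(\min_{1\le k\le n}|\hat I_n^{(k)}-I|\ge c\,n^{-1/(d+1)}\Big)\to1 .$$

(b) For Gessaman's partition, take two laws with all $\theta_j<1$ and different values of $\sum_j\kappa(\theta_j)$. For any deterministic sequence satisfying (3), the larger of the two probabilities $\mathbb P(|\hat I_n-I|\ge c\,n^{-1/(d+1)})$ tends to one.

*Proof:* (a) Let $\lambda_H=2\sum_j\kappa(\theta_j)/T_j$ at height $H$. It is nonincreasing in $H$ and has order $2^{-H/d}$. Choose $n=n_H$ divisible by $2^{H+1}$ with $2^H/(2n)\sim\frac23\lambda_H$. Then $\lambda_H\asymp n^{-1/(d+1)}$, and (3) holds at heights $H$ and $H+1$. Up to $o_{\mathbb P}(\lambda_H)$, the errors at these heights are

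$$-\tfrac13\lambda_H\qquad\text{and}\qquad\tfrac43\lambda_H-\lambda_{H+1}\ge\tfrac13\lambda_H .$$

If $k\le n/2^{H+1}$, the tree with parameter $k$ refines the tree of height $H+1$. Otherwise it is a pruning of the tree of height $H$. Monotonicity under refinement proves the claim for all $k$ at once.

(b) For distinct positive constants $a,a'$,

$$\max\Big\{\Big|\frac m{2n}-\frac aT\Big|,\Big|\frac m{2n}-\frac{a'}T\Big|\Big\}\ge c\Big(\frac mn+\frac1T\Big)\ge c\,n^{-1/(d+1)} .$$

Apply Theorems 1 and 2. □

Reordering the levels does not change the exponent either. Call a tree *level-wise* if all nodes of the same depth are cut along the same coordinate into the same number of children. We say that *every coordinate is relevant* if $G_{jj}>0$ for all $j$. Equivalently, no coordinate of $X$ is independent of $Y$ given the rest of $X$, and likewise with $X$ and $Y$ exchanged.

**PROPOSITION 1:** Suppose every coordinate is relevant. Every level-wise tree with $m\ge2$ cells, each of probability at least $1/(2m)$, has $L\ge c\,m^{-1/d}/\log^2m$.

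*Proof:* For some $j$, the product of the branching numbers of the $j$-levels is at most $m^{1/d}$. The union $U$ of the cells that are unbounded above in coordinate $j$ then has $P(U)\ge m^{-1/d}/2$. Choose $M=C\sqrt{\log m}$ with $P(|Z|>M)\le m^{-1/d}/4$.

Each line parallel to $e_j$ meets $U$ in an unbounded interval contained in one cell. Tile it with intervals of length $1/M$. On any of these that meets $\{|z|\le M\}$, the density $f$ is constant up to a bounded factor. Since $\partial_j^2\ell=-G_{jj}\ne0$, we have $|\ell-\ell_\pi|\ge cM^{-2}$ on half of that interval. By (1), $L\ge cM^{-4}m^{-1/d}$. □

### B. Optimal Box Partitions

Let $\mathcal B_m$ be the class of partitions into at most $m$ boxes. Let $\mathcal E_m$ be the class of box partitions whose cells all have probability at least $1/(2m)$. By Lemma 1, any box scheme satisfying the minimum-count condition c.4 of [1], with $k_n$ points per cell, eventually lies in $\mathcal E_{n/k_n}$.

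We use two constructions.

- The *longest-side tree* is the median tree that cuts each node across a longest side. Infinite lengths are allowed, and ties go to the smallest index. This rule is familiar in geometric searching [17].
- The *logistic grid* is the fixed product partition that cuts every axis at the points $\log(i/(T-i))$, $0<i<T$, for an integer $T$.

Neither construction uses $\Sigma$.

**THEOREM 4:** Let $P$ be as in Section II-A, with every coordinate relevant. As $m\to\infty$,

$$\inf_{\mathcal B_m}L\asymp m^{-2/d},\qquad\inf_{\mathcal E_m}L\asymp a_m:=\begin{cases}(\log m)^2/m,&d=2,\\ m^{-2/d},&d\ge3.\end{cases}$$

The logistic grid attains the first order. Under (3), the longest-side tree attains the second almost surely. These upper bounds hold without the relevance assumption.

**THEOREM 5:** Let $P$ be as in Section II-A, and take $m\asymp n^{d/(d+2)}$. The longest-side tree gives

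$$\hat I_n-I=O_{\mathbb P}\big(n^{-2/(d+2)}\log^{5/2}n\big),$$

and the logistic grid gives $\mathbb E|\hat I_n-I|=O(n^{-2/(d+2)})$.

(Both theorems are proved in Appendix III.)

Along the sample sizes of Theorem 3(a), the oracle proposed in [1] is therefore polynomially worse than both constructions. For scalar $X$ and $Y$, requiring nearly equal probabilities costs a factor of order $\log^2m$ over a fixed product grid, however the boxes are arranged.

*Remark 3:* The longest-side tree still falls under the density-free consistency result [1, Thm. 3] for $\tau\in(1/3,1)$. The verification of c.1–c.4 in [1, Thm. 5] does not use the order of the coordinates. For the shrinking-cell condition, follow a fresh observation down the tree. Each child eventually has conditional probability at least $1/3$, for any density. While the cell is unbounded, each step removes an infinite endpoint with probability at least $1/3$. Cuts in the first $h$ levels lie in a bounded set independent of $n$, since they leave probability at least $3^{-h}$ on each side. Once the cell is bounded, each step at least halves a longest side with probability at least $1/3$. Hence the diameter tends to zero in probability.

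## VI. Discussion and Future Work

For Gaussian data, the two schemes of [1] are limited by the probability that they leave in their outer layers of cells. Tuning the cell size does not remove these layers. Letting the cut direction depend on the shape of the cell reduces their probability enough to double the approximation exponent, up to logarithms.

The results are asymptotic in fixed dimension, so they do not contradict the small-sample comparisons in [1]. Theorem 4 concerns boxes and not general Borel product bins. We do not claim that $n^{-2/(d+2)}$ is optimal among all estimates, since a parametric Gaussian estimate converges at rate $n^{-1/2}$. For Gessaman's partition, a cell size that depends on $P$ can cancel the two leading terms of Theorem 2, and we have not determined the error that remains. The analogue of (5) for heavy-tailed copulas is also open.

## Appendix I: Proof of Theorem 1

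The argument is deterministic once (4) holds. Put $M=C\sqrt{\log m}$, so that $|\mu_A|\le M$ for all nodes, by (2).

In a median tree, the probabilities of siblings at depth $l$ have ratio within $e^{\pm\epsilon_l}$, where $\sum_l\epsilon_l=o(1)$. Lemma 2(a) and Chebyshev's inequality show that, for a node $A$ with child $A'$ and a $j$-cut at $a$,

$$|\mu_{A'}-\mu_A|\le C,\qquad|a-\mu_{A,j}|\le C. \tag{6}$$

Give each cell an address $(i_1,\dots,i_d)$ with $0\le i_j<T_j$. For Gessaman's partition, $i_j$ is the position of the child chosen at level $j$. For the cyclic tree, the binary digits of $i_j$, most significant first, record the choices at successive $j$-cuts, with $1$ for the upper child. Every address occurs once. Put $s_j=\min(i_j,T_j-1-i_j)$.

### A. Side Lengths

**LEMMA 3:** In either scheme, a cell with $s_j\ge1$ has $j$th side of length at most $C/s_j$. In the cyclic tree, any side that has been cut $r$ times since it became bounded has length at most $C2^{-r}$.

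*Proof:* For Gessaman's partition, let $\varphi$ and $F$ be the density and distribution function of $Z_j$ in the node being cut. By log-concavity, $\varphi\circ F^{-1}$ is concave. Its maximum is at least $c$, because the variance is bounded. Hence $\varphi(F^{-1}(u))\ge c\min(u,1-u)$. The side has conditional probability at most $2/T$, and $\min(F,1-F)\ge s_j/(2T)$ on it. This gives the bound.

For the tree, a side becomes bounded at the first digit of $i_j$ that differs from its predecessor. If $r$ digits follow, then $2^r\le s_j<2^{r+1}$. It therefore suffices to prove the second assertion.

By reflection, suppose the side $(a,\infty)$ of a node $A$ is cut at $a+w_0$, and the path enters $(a,a+w_0]$. The cut at $a$ was made $d$ levels earlier. By (6), both endpoints lie within $C$ of $\mu_{A,j}$, so $w_0\le C$.

Let $b=(\Lambda\mu_A)_j=E_AV'(Z_j)$. Integration shows that $b$ is the density of $Z_j$ at $a$, so $b\ge0$. Lemma 2(b) gives $V'\ge b-C$ on $(a,\infty)$. Thus

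$$\tfrac13\le P_A(Z_j>a+w_0)\le e^{-(b-C)w_0},$$

and $bw_0\le C$.

Let $w_r$ be the length after $r$ further $j$-cuts. By (6) and Lemma 2(b), when the side of length $w_r$ is cut, its log-density has Lipschitz constant at most

$$b+C(r+1)\le S_r:=K(r+1)/w_0,$$

where $K$ is a constant. Write $\epsilon_r$ for the imbalance at this cut, so that $\sum_r\epsilon_r\le\log2$. Comparing the density on both pieces with its value at the cut gives

$$e^{S_r(w_r-w_{r+1})}-1\ge e^{-\epsilon_r}(1-e^{-y_r}),\qquad y_r:=S_rw_{r+1}.$$

Use $1-e^{-y}\ge y/(1+y)$, and $\log(1+\alpha x)\ge\alpha x/(1+x)$ for $\alpha\in[0,1]$ and $x\geq0$. We obtain

$$\frac{w_r}{w_{r+1}}\ge1+\frac{e^{-\epsilon_r}}{1+2y_r}. \tag{7}$$

If $y_r>1$, then (7) gives $w_r-w_{r+1}\ge w_0/(6K(r+1))$. The harmonic series diverges, so $y_{r_0}\le1$ for some $r_0\in[19,C]$. (If the path ends earlier, the claim is trivial.)

Suppose $r\ge20$ and $y_{r-1}\le1$. Then $y_r\le2$, so (7) gives $w_r/w_{r+1}\ge11/10$. Hence $y_r\le\frac{21}{20}\cdot\frac{10}{11}\,y_{r-1}$, and $\sum_{r\ge r_0}y_r\le22$. Finally, (7) implies $w_r/w_{r+1}\ge2e^{-\epsilon_r-2y_r}$. Multiplying these inequalities gives $w_r\le C2^{-r}$. □

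If all $s_j\ge1$, Lemma 3 gives $\omega_B\le CM\sum_j1/s_j$. Together with (2), this shows that every cell satisfies

$$\min(1,\omega_B)\le CM\sum_j\frac1{1+s_j},\qquad D_B\le CM^2\sum_j\frac1{(1+s_j)^2}. \tag{8}$$

Summing over addresses gives $L(\pi_n)=O(T^{-1}\log m)$.

### B. Reduction to the Outer Layers

Put $R=\log^2m$. Call a cell *$j$-main* if $s_j<R$ and $s_i\ge T/R$ for all $i\ne j$. For Gessaman's partition, also require that the cell meet the ball of radius $C_0\log R$ about $\mu_A$, where $A$ is its ancestor of depth $j$. For large $C_0$, Lemma 2(a) shows that this excludes a fraction $O(1/R)$ of the cells in $A$.

Thus, for each value of $i_j$ with $s_j<R$, all but a fraction $O(1/R)$ of the $m/T_j$ cells are $j$-main. For large $m$, a cell is $j$-main for at most one $j$. By (8), the cells that are main for no $j$ contribute at most

$$\frac{CM^2}m\sum_j\ \sum_{B\text{ not }j\text{-main}}\frac1{(1+s_j)^2}\le\frac{CM^2}{TR}=o(1/T). \tag{9}$$

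### C. The Shape of a Main Cell

Let $B$ be $j$-main. By reflection, assume $i_j=T_j-1-s$ with $s<R$. Write its $j$th side as $(t,t+w]$, where $w=\infty$ if $s=0$. Its other sides have length at most $CR/T$. Fix $z$ in the closure of $B$ with $z_j=t$.

We claim that there is a normal law $\gamma$, with variance $\sigma_j^2$ and mean $O(\log R)$, such that, uniformly over these cells,

$$\gamma(t,\infty)\le T^{-1/4},\qquad\gamma(t+w,\infty)=(1+o(1))\,s\,\gamma(t,t+w],\qquad z=tv_j+O(\log R). \tag{10}$$

The first bound implies $t\ge c\sqrt{\log m}\gg\log R$. Also $t\le\mu_{B,j}\le M$.

*Cyclic tree.* Every side $i\ne j$ becomes bounded by depth $C\log R$. By (6), it lies within $C\log R$ of the origin. This proves the third assertion.

Let $\gamma$ be the law of $Z_j$ given that the other coordinates equal those of $z$. Let $A$ be the ancestor of $B$ at depth $\lceil H/2\rceil$. Its $j$th side $A_j$ is an upper half-line. By Lemma 3, its other sides have length at most $CR/\sqrt T$.

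By Lemma 2(c), at each later $j$-cut on the path, the proportions under $P$ and under $\gamma$ agree within a factor $\exp O(MR/\sqrt T)$. The product of these factors and the imbalances along the path tends to one. Hence either interval produced by the $r$th such cut has $\gamma$-measure $(1+o(1))2^{-r}\gamma(A_j)$.

The half-line $(t+w,\infty)$ is the union of the discarded upper intervals, and these correspond to the nonzero binary digits of $s$. This proves the second assertion. It also gives $\gamma(t,\infty)\le CR/\sqrt T$, which proves the first.

*Gessaman's partition.* For $i<j$, Lemma 2(a) places side $i$ within $C\log R$ of the mean of $Z_i$ in the node being cut. That mean is a fixed linear function of the means of the earlier coordinates. By induction, all these sides lie within $C\log R$ of the origin.

Let $\gamma$ be the law of $Z_j$ given $Z_i=z_i$ for $i<j$. Apply Lemma 2(c) to the density of $(Z_1,\dots,Z_j)$. It shows that the $j$th side of $B$ and each of its sibling intervals have $\gamma$-measure $(1+o(1))/T$. This proves the first two assertions.

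Let $A$ be the ancestor of depth $j$. Under $P_A$, given the earlier coordinates, $Z_j$ is a truncated normal with mode $t$. Hence $\mu_{A,j}=t+O(1)$, and regression on the first $j$ coordinates gives $\mu_A=tv_j+O(\log R)$. Since $B$ meets the ball about $\mu_A$, the third assertion follows.

### D. Final Argument

Put $b=(\Lambda z)_j$ and $b'=(\Gamma z)_j$. By (10),

$$b\sim t/\sigma_j^2\to\infty,\qquad b'/b\to1-\theta_j .$$

If $s\ge1$, then $w\le C$, and the hazard rate of $\gamma$ on $(t,t+w]$ is $(1+o(1))b$. Integrating it and using (10) gives

$$bw=(1+o(1))\log(1+1/s).$$

Apply Lemma 2(c) to the three terms of $D_B=E_B\ell-\log P(B)+\log Q(B)$. It gives $D_B=D^*+O(MR/T)$, where $D^*$ is the divergence between the conditional laws of $P$ and $Q$ on the segment $z+[0,w]e_j$. In the variable $x=b(Z_j-t)\in[0,bw]$, their densities are proportional to

$$\exp\Big(-x-\frac{\Lambda_{jj}x^2}{2b^2}\Big)\qquad\text{and}\qquad\exp\Big(-\frac{b'}bx-\frac{\Gamma_{jj}x^2}{2b^2}\Big).$$

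Fix $s$, and suppose that $s\ge1$ or $\theta_j<1$. By dominated convergence, $D^*$ tends to the divergence between the exponential laws of rates $1$ and $1-\theta_j$ on $[0,\log(1+1/s)]$. The substitution $u=(s+1)e^{-x}$ identifies this limit as $\kappa_s(\theta_j)$.

If $s=0$ and $\theta_j\ge1$, the second normalizing integral diverges by Fatou's lemma, while the other terms of $D^*$ stay bounded. Then $D^*\to\infty$, and so $TL(\pi_n)\to\infty$.

Now suppose all $\theta_j<1$. For $1\le s<R$, the log-ratio of the two densities has oscillation $O(1/s)$, so $D^*\le C/s^2$. We may therefore sum the limits over $s$. The errors $O(MR/T)$ sum to $o(1)$. For each $j$ and $s$, the $j$-main cells at the two ends have total probability $(2+o(1))/T_j$. Together with (9), this proves (5). □

## Appendix II: Proof of Theorem 2

Define

$$K_n=\sum_BP_n(B)\log\frac{P_n(B)}{P(B)},\qquad\Omega=\sum_BP(B)\min(1,\omega_B),$$

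$$W=\sum_BP(B)\big(P_X(B_X)^{-1/2}+P_Y(B_Y)^{-1/2}\big).$$

### A. A General Expansion

**LEMMA 4:** Under (3), suppose that a data-dependent box partition has $P_n(B)=(1+o(1))/m$ for all cells. Then

$$|\hat I_n-I-K_n+L(\pi_n)|\le O_{\mathbb P}(1)\big(n^{-1/2}+\epsilon\,\Omega\log n+\epsilon\sqrt\eta\,W\big).$$

*Proof:* Work on the event $\Delta(P_n)\le C$. There $P(B)\ge1/(2m)$ and $|P_n(B)/P(B)-1|\le C\epsilon$. We have the identity

$$\hat I_n-I=K_n-L(\pi_n)+\int\ell_{\pi_n}\,d(P_n-P)-U_X-U_Y, \tag{11}$$

where $U_X=\sum_BP_n(B)\log(1+\delta_B)$, $\delta_B=P_n^X(B_X)/P_X(B_X)-1$, and $U_Y$ is defined likewise.

Let $\phi$ be a monotone function of $\ell$ with $|\phi|\le a$ on a cell $B$. Integration over its level sets gives

$$\Big|\int_B\phi\,d(\nu-P)\Big|\le Ca\,\Delta(\nu)\,\epsilon P(B). \tag{12}$$

Let $\bar\ell$ be $\ell$ clipped to $[-\log n,\log n]$. Then $\int\bar\ell\,d(P_n-P)=O_{\mathbb P}(n^{-1/2})$. Since $|\ell_B|\le\log n$, we have $|\ell_B-\bar\ell|\le\min(\omega_B,2\log n)$ on $B$. By (12), the integral in (11) is $O_{\mathbb P}(n^{-1/2})+O(\epsilon\Omega\log n)$.

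Next, $|\delta_B|\le C\sqrt{\eta/P_X(B_X)}\le C\epsilon$, so

$$U_X=\sum_BP(B)\delta_B+O(\epsilon\sqrt\eta\,W).$$

Let $\tilde P_n$ be the probability measure $e^\ell\,d(P_n^X\times P_Y)$. It is the conditional expectation of $P_n$ given the $X$-observations. By Jensen's inequality and Lemma 1, $\Delta(\tilde P_n)=O_{\mathbb P}(1)$. Moreover,

$$P(B)\delta_B-(\tilde P_n-P)(B)=\int_B(e^{\ell_B-\ell}-1)\,d(\tilde P_n-P).$$

The left sides sum to $\sum_BP(B)\delta_B$. If $\omega_B\le1$, bound the right side by (12) with $a=2\omega_B$. Otherwise, bound the left side by $C(1+\Delta(\tilde P_n))\epsilon P(B)$. The total is $O_{\mathbb P}(1)\,\epsilon\Omega$. The term $U_Y$ is treated in the same way. □

### B. The Term $K_n$

The next lemma adapts Tukey's beta law for block probabilities [2] to cells that retain their cut points.

**LEMMA 5:** For either scheme, under (3), $K_n=(1+o_{\mathbb P}(1))\,m/(2n)$.

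*Proof:* Let $g$ be the branching number, which is $2$ or $T$. Let $k\to\infty$ be the smallest cell count. For an internal node $A$ with $N$ observations, let $\hat p_i$ and $p_i$ be the empirical and true conditional probabilities of its children. The $\hat p_i$ are deterministic. Put

$$\chi_A=N\sum_{i=1}^g\frac{(p_i-\hat p_i)^2}{\hat p_i}.$$

By (4), $p_i/\hat p_i\to1$ uniformly. The chain rule for divergence and Taylor's formula give $2nK_n=(1+o(1))\sum_A\chi_A$.

Condition on the observations used as cuts in the first $l$ levels, and on the node of depth $l$ containing each other observation. This constrains the remaining, *free*, observations to a product set. They are therefore independent, with law $P_A$ in node $A$. A node contains at most $d$ cut observations, since each lies on an upper face and each face holds at most one.

Apply the conditional distribution function of the coordinate being cut to the free observations in $A$. This yields uniform order statistics $U_{(1)}<U_{(2)}<\cdots$. A cut at overall rank $r$ is mapped into $[U_{(r-d)},U_{(r)}]$. Consequently $p_i$ differs by $O(1/N)$, in conditional $L^4$ norm, from a beta variable with parameters $N\hat p_i+O(1)$ and $N(1-\hat p_i)+O(1)$.

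The beta moments give, conditionally,

$$\mathbb E(p_i-\hat p_i)^2=(1+O(k^{-1/2}))\frac{\hat p_i(1-\hat p_i)}N,\qquad\mathbb E(p_i-\hat p_i)^4\le\frac{C\hat p_i^2}{N^2}.$$

Thus $\chi_A$ has conditional mean $(1+o(1))(g-1)$ and conditional second moment at most $Cg^2$.

The conditionally centered variables are conditionally independent within a level and are martingale differences across levels. Since $\sum_A(g-1)=m-1$, their sum has variance at most $Cgm=o(m^2)$. Hence $\sum_A\chi_A=(1+o_{\mathbb P}(1))m$. □

### C. Final Argument

By (8), $\Omega\le C(\log m)^{3/2}/T$.

A slice on which $y$ is fixed meets all children at an $X$-cut and one child at a $Y$-cut. Therefore $\sum_BP_Y(B_Y)=\prod_{j\le p}T_j\le Cm/T$. Also,

$$\sum_B\frac{P(B)^2}{Q(B)}\le\int e^\ell dP=\prod_i(1-\rho_i^2)^{-1}<\infty, \tag{13}$$

where the $\rho_i$ are the canonical correlations. The Cauchy–Schwarz inequality gives

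$$\sum_B\frac{P(B)}{\sqrt{P_X(B_X)}}=\sum_B\frac{P(B)}{\sqrt{Q(B)}}\sqrt{P_Y(B_Y)}\le C\sqrt{m/T}.$$

By symmetry, $W\le C\sqrt{m/T}$.

The last two remainder terms in Lemma 4 are thus at most

$$C\sqrt{\frac mn}\,\frac{\log^3n}T+C\,\frac mn\,\frac{\log n}{\sqrt T}\le C\Big(\frac mn+\frac1T\Big)\frac{\log^3n}{\sqrt T}.$$

If $T\ge\log^7n$, the right side is $o(m/n+1/T)$. Otherwise the left side is $n^{-1/2+o(1)}=o(1/T)$. Finally, $n^{-1/2}$ is negligible, because $m/n+1/T\ge n^{-1/(d+1)}$ and $d\ge2$. Lemma 5 completes the proof. □

## Appendix III: Proofs of Theorems 4 and 5

### A. Lower Bounds

No row of $G$ vanishes, so there is a closed cube $U$ on which $|(Gz)_j|\ge c$ for every $j$. For $u\ge1$, let $S\subset uU$ be a cube of side $1/u$. On $S$ we have $|\partial_j\ell|\ge cu$, and $f$ is constant up to a bounded factor.

Let $B$ be a cell, and let $w$ be the length of the longest side of $B\cap S$. On every segment of $B\cap S$ parallel to that side, $|\ell-\ell_B|\ge cuw$ on at least half of the segment. Since $uw\le1$,

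$$\int_{B\cap S}\psi(\ell_B-\ell)\,dP\ge c\,P(B\cap S)(uw)^2. \tag{14}$$

Fix one such $u$ and $S$. For a partition with at most $2m$ cells, (14) and convexity give

$$L\ge c\sum_B\mathrm{vol}(B\cap S)^{1+2/d}\ge c\,m^{-2/d}.$$

This covers both $\mathcal B_m$ and $\mathcal E_m$.

Now let $d=2$ and $\pi\in\mathcal E_m$. Take $u=c_0\sqrt{\log m}$. The set $uU$ contains at least $cu^4$ disjoint squares $S$ of side $1/u$. For small $c_0$ and large $m$, each has $P(S)\ge cu^{-2}e^{-Cu^2}\ge1/m$.

Let $S'$ be the concentric square of half the side, and let $B$ meet $S'$. There are two cases.

- If $B\subset S$, then $(uw)^2\ge cP(B)/P(S)\ge c/(mP(S))$.
- Otherwise $w\ge1/(4u)$, and the same lower bound holds because $mP(S)\ge1$.

These cells cover $S'$. By (14), the square $S$ contributes at least $cP(S')/(mP(S))\ge c/m$ to (1). Summing over the squares gives $L\ge c(\log m)^2/m$.

### B. The Longest-Side Tree

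We use only (4), which also holds for the tree built from population medians. Put $M=C\sqrt{\log m}$ with $C$ large.

By (2), (6) and Lemma 2(b), the log-density of the coordinate being cut is $CM$-Lipschitz within distance $1$ of the cut. The two pieces have comparable probabilities. Hence cutting a side of length $w\le\infty$ leaves two pieces of length at least $c\min(w,1/M)$.

Only longest sides are cut. By induction, every side of a cell $B$ therefore has length at least $c\delta$, where $\delta=\min(w_B,1/M)$ and $w_B$ is the length of its longest side.

If $z\in B$ and $|z|\le M$, then $B$ contains a cube of side $c\delta$ that contains $z$, on which $f\asymp f(z)$. Thus

$$f(z)\delta^d\le C/m. \tag{15}$$

Let $F=\{f\ge C_1M^d/m\}$, with $C_1$ larger than the constant in (15). Then $F\subset\{|z|\le M\}$. If $B$ meets $F$, (15) forces $w_B<1/M$. For all $z$ in such a cell,

$$\omega_B\le C(1+|z|)(mf(z))^{-1/d}.$$

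Consequently,

$$\sum_{B\cap F\ne\emptyset}P(B)\omega_B^2\le Cm^{-2/d}\int_{|z|\le2M}(1+|z|^2)f^{1-2/d}\,dz\le Ca_m,$$

because the integral is bounded for $d\ge3$ and is $O(M^4)$ for $d=2$.

The other cells lie in $F^c$. The chi-square tail bound gives $P(F^c)\le CM^{2d-2}/m$. Each of these cells has $D_B\le CM^2$ by (2), so together they contribute at most $CM^{2d}/m\le Ca_m$. We conclude that

$$L\le Ca_m,\qquad\Omega^2\le\sum_BP(B)\min(1,\omega_B^2)\le Ca_m .$$

When $m$ is not a power of two, the population tree of height $\lfloor\log_2m\rfloor$ gives the upper bound over $\mathcal E_m$.

For Theorem 5, apply Lemma 4 with $K_n\le C\epsilon^2$ and $W\le C\sqrt m$. This yields

$$\hat I_n-I=O_{\mathbb P}\big(a_m+\epsilon^2+n^{-1/2}+\epsilon\sqrt{a_m}\log n\big),$$

which has the stated order when $m\asymp n^{d/(d+2)}$.

### C. The Logistic Grid

A bounded grid interval containing $x$ has length at most $\min(2\log2,\,8e^{|x|}/T)$. By (2), the bounded cells contribute at most

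$$CT^{-2}E\big[(1+|Z|^2)e^{2|Z|}\big]\le CT^{-2}$$

to $L$. Each unbounded cell has probability at most $Ce^{-c\log^2T}$, so by (2) their total contribution is $o(T^{-2})$. Taking $T=\lfloor m^{1/d}\rfloor$ gives $L\le Cm^{-2/d}$ and completes the proof of Theorem 4.

For this fixed product partition, $U_X$ and $U_Y$ in (11) are divergences between marginals, so they lie in $[0,K_n]$. Bounding divergence by the chi-square distance gives $\mathbb EK_n\le m/n$. By (13), both $Ee^{\ell_\pi}$ and $Ee^{-\ell_\pi}=1$ are bounded, so $E\ell_\pi^2\le C$. Hence

$$\mathbb E|\hat I_n-I|\le C\big(m^{-2/d}+m/n+n^{-1/2}\big),$$

which completes the proof of Theorem 5. □
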